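\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\qp}{q_{\mathrm{prop}}}
\newcommand{\qh}{q_{\mathrm{hyb}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}[section]
\allowdisplaybreaks

\begin{document}

\title{Tight Bounds and a Zero-One Law for Additive Statistics\\ using Weighted Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of $S_g=\sum_{a\in A}g(w(a))$ from proportional and uniform samples of a set $A$ of $n$ weighted elements. Bhattacharya and Pradhan considered the moments $g(x)=x^t$. We allow an arbitrary nonnegative function with $g(0)=0$, which need not be monotone or continuous. Let $\kappa=\eps^{-2}\ln(1/\delta)$, where $\eps$ is the relative error and $\delta\le 1/3$ is the failure probability. We assume that $\eps$ and $\kappa/n$ are below an absolute constant.

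For every such $g$ we give a formula, tight up to absolute constant factors, for the sample complexity under \emph{hybrid} sampling, where both kinds of samples are available. In the sublinear range we also determine which pairs of proportional and uniform sample sizes suffice, up to constant factors in the sizes and in $\eps$. For real or integer weights and fixed $\eps,\delta$, this gives a zero-one law: each $g$ needs either $\Omega(n)$ or $n^{1-\Omega(1)}$ samples, and in the second case two growth indices of $g$ determine the exponent.

For the $t$-th moment, the hybrid complexity at fixed $\eps,\delta$ is $\Theta(n^{\max\{1/3,\,1-t,\,1-1/t\}})$. Uniform samples therefore remove the known $\Omega(n)$ barrier for $0<t\le 1/2$, and they give a polynomial saving exactly when $t<2$.
\end{abstract}

\section{Introduction}

Consider a set $A$ of known size $n$, whose elements have unknown nonnegative weights $w(a)$ with total $W>0$. A \emph{proportional sample} is the pair $(a,w(a))$, where $a$ is drawn with probability $w(a)/W$. A \emph{uniform sample} is such a pair with $a$ drawn uniformly. In the \emph{hybrid} model an algorithm may request both kinds. Sample sizes are always counted in the worst case.

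Bhattacharya and Pradhan \cite{BP25} used these oracles to estimate the moment $S_t=\sum_a w(a)^t$. They found a threshold: sublinearly many proportional samples suffice when $t>1/2$, and do not suffice when $t\le1/2$. For $t>1$ they argued that uniform samples bring no gain. They also introduced a \emph{moment-density} parameter, which compares the share of the moment held by a set of elements with its share of the weight.

We ask how far these results can be improved, and which property of the function $x^t$ is responsible for the threshold. Both questions are answered by solving the following more general problem.

\begin{defn}[$(\eps,\delta)$-estimation of an additive statistic]
Let $D\subseteq[0,\infty)$ be a set of allowed weights with $0\in D$. Let $g:D\to[0,\infty)$ be a known function, not identically zero, with $g(0)=0$. Put $S_g=\sum_{a\in A}g(w(a))$. An algorithm gives an $(\eps,\delta)$-estimate of $S_g$ if, for every $w:A\to D$ with $W>0$, its output lies in $[(1-\eps)S_g,(1+\eps)S_g]$ with probability at least $1-\delta$.
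\end{defn}

We write $\qp$ for the least number of proportional samples that gives such an estimate, and $\qh$ for the least total number of samples in the hybrid model. Throughout,
\[
L=\ln(1/\delta),\qquad \kappa=L/\eps^2 .
\]
All theorems in this introduction assume that, for a sufficiently small absolute constant $c>0$,
\begin{equation}\label{eq:range}
\eps\le c,\qquad \delta\le 1/3,\qquad \kappa\le cn .
\end{equation}
The last condition excludes no sublinear algorithm, since Theorem \ref{thm:hybrid} gives $\qh=\Omega(n)$ already at $\kappa=cn$.

\subsection{Our contributions}

\subsubsection{Estimation of arbitrary additive statistics}

Our bounds are expressed through one function $\Phi$, which does not depend on $g$. Informally, $\Phi(\eta)$ is the expected number of times that an element must be sampled if it holds a fraction $\eta$ of $S_g$. Define
\[
\Phi(\eta)=\ln\bigl(1+\kappa\eta\min\{1,n\eta\}\bigr)+L\min\{1,\eta/\eps\}
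\qquad\text{for }\eps/n\le\eta\le1 .
\]
Set $\Phi(\eta)=0$ for $\eta<\eps/n$, and $\Phi(\eta)=\Phi(1)$ for $1<\eta\le\infty$. In ratios of values of $g$ we read $0/0$ as $0$, and $v/0$ as $\infty$ when $v>0$.

A \emph{triple} $(x,y,k)$ consists of positive weights $x,y\in D$ and an integer $1\le k\le n$. It describes an element of weight $x$ hidden among $k$ elements of weight $y$.

\begin{defn}
Given $g,n,\delta$, a pair $(m,u)$ of nonnegative reals is \emph{$\eps$-adequate} if
\begin{align}
m^2(u+\kappa)&\ge n\kappa^2, \tag{C1}\label{C1}\\
m\cdot\frac{x}{ky}+\frac un&\ge\Phi\Bigl(\frac{g(x)}{k\,g(y)}\Bigr)\quad\text{for every triple }(x,y,k). \tag{C2}\label{C2}
\end{align}
\end{defn}

These two conditions are the only obstructions to estimating $S_g$.

\begin{thm}\label{thm:main}
There are absolute constants $0<\zeta<1<C$ such that the following holds for every $D$ and $g$, every $m\ge0$ and every $0\le u\le n/24$.
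\begin{enumerate}
\item[(a)] If $(m,u)$ is $(\eps/30)$-adequate, then $Cm$ proportional and $Cu$ uniform samples suffice for an $(\eps,\delta)$-estimate of $S_g$.
\item[(b)] If $m$ proportional and $u$ uniform samples suffice for an $(\eps,\delta)$-estimate of $S_g$, then $(Cm,Cu)$ is $(\eps/\zeta)$-adequate.
\end{enumerate}
\end{thm}

Proportional sampling is the case $u=0$. There, a constant-factor change in $\eps$ can change the complexity by an arbitrary amount (Section \ref{sec:lower}). For the total number of hybrid samples, no slack in $\eps$ is needed.

\begin{thm}\label{thm:hybrid}
For every $D$ and $g$, with absolute implied constants,
\[
\qh=\Theta\left(n^{1/3}\kappa^{2/3}+\sup_{(x,y,k)}\frac{\Phi\bigl(g(x)/(k\,g(y))\bigr)}{x/(ky)+1/n}\right).
\]
\end{thm}

\subsubsection{Moment estimation using hybrid sampling}

In the next two theorems $D=[0,\infty)$, $g(x)=x^t$, and the implied constants may depend on $t$.

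\begin{thm}\label{thm:moments}
For every fixed $t>0$, the sample complexity of an $(\eps,\delta)$-estimate of $S_t$ has the following order.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|c|c}
 & \qh & \qp\\ \hline
0<t<1 & n^{1/3}\kappa^{2/3}+n\,\Phi(n^{-t}) & \sqrt{n\kappa}+n^{1/t-1}L\,\eps^{-\max\{2,1/t\}}\\
t\ge1 & n^{1/3}\kappa^{2/3}+n^{1-1/t}\bigl(\kappa^{1/t}+L\eps^{-1/t}\bigr) & \sqrt{n\kappa}+n^{1-1/t}\bigl(\kappa^{1/t}+L\eps^{-1/t}\bigr)
\end{array}
\]
Here $n\,\Phi(n^{-t})=\Theta(n^{1-t}\kappa)$ if $\kappa\le n^t$, and $n\,\Phi(n^{-t})=\Omega(n)$ otherwise.
\end{thm}

We also find the rate at which one kind of sample can be exchanged for the other.

\begin{thm}\label{thm:tradeoff}
Fix $0<t<1$. Given $u$ uniform samples, where $\kappa\le u\le cn$, the least number of proportional samples needed for an $(\eps,\delta)$-estimate of $S_t$ is
\[
\Theta\Bigl(\kappa\sqrt{n/u}+\kappa^{1/t}(n/u)^{1/t-1}\Bigr).
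\]
\end{thm}

\paragraph*{Significance of our results and comparisons with known results}
\begin{itemize}
\item {\bf Case $t<1$}: We know of no earlier tight bound for hybrid sampling in this range. For $t\le1/2$ and fixed $\eps,\delta$, the $\Omega(n)$ bound of \cite{BP25} for proportional samples drops to $\Theta(n^{1-t})$. At $t=1/2$, any unbounded number of uniform samples makes sublinearly many proportional samples sufficient. Theorem \ref{thm:moments} also shows that the term $n^{1/t-1}\kappa$ in the upper bound of \cite{BP25} for $1/2<t<1$ cannot be improved with proportional samples alone.

\item {\bf Case $t>1$}: The conclusion of \cite{BP25} that hybrid sampling brings no gain is correct for $t\ge2$. It fails by a polynomial factor for $1<t<2$.

The lower bound $\Omega(n^{1-1/t}\kappa)$ stated for both models in \cite[Theorems 1.2 and 1.7]{BP25} conflicts with our upper bounds. Its proof uses a number $n_2$ of heavy elements that lies strictly between $0$ and $1$. Fan and Shin \cite{FS26} have already shown that the proportional bound fails as stated, using $t=2$ and a very small $\eps$. Theorem \ref{thm:moments} gives the correct bound throughout \eqref{eq:range}. For $t\ge2$ and constant $\delta$, the dependence on the accuracy is $\eps^{-2/t}$.
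\end{itemize}

\subsubsection{Characterization of sublinear sample complexity}

Suppose that $D$ is closed under multiplication by positive integers, as are the nonnegative reals and the nonnegative integers. Let
\[
R(s)=\sup\{g(x)/g(y):\ x,y\in D,\ 0<x\le sy\}.
\]
Call $g$ \emph{doubling} if $R(2)<\infty$. For a doubling $g$ the limits
\[
\alpha=\lim_{j\to\infty}\frac{-\ln R(1/j)}{\ln j},\qquad \beta=\lim_{j\to\infty}\frac{\ln R(j)}{\ln j}
\]
exist and satisfy $0\le\alpha\le\beta<\infty$ (Section \ref{sec:law}). They are global versions of the Matuszewska indices \cite{BGT87}. For $x^t$ both equal $t$.

\begin{thm}[Zero-one law]\label{thm:law}
Fix such a set $D$, together with $g,\eps,\delta$, and let $n\to\infty$. If $g$ is doubling and $\alpha>0$, then
\[
\qp=n^{\max\{\frac12,\ \frac1\alpha-1,\ 1-\frac1\beta\}+o(1)},\qquad
\qh=n^{\max\{\frac13,\ 1-\alpha,\ 1-\frac1\beta\}+o(1)},
\]
and the lower bounds hold up to constant factors without the $o(1)$. For every other $g$, both quantities are $\Omega(n)$. In particular:
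\begin{itemize}
\item $\qp=o(n)$ if and only if $g$ is doubling and $\alpha>1/2$;
\item $\qh=o(n)$ if and only if $g$ is doubling and $\alpha>0$.
\end{itemize}
\end{thm}

Thus the threshold $1/2$ of \cite{BP25} is a threshold on the lower index $\alpha$, and no fixed $g$ on these domains has complexity of order $n/\ln n$. As examples, $\sum_a\ln(1+w(a))$ needs $\Omega(n)$ hybrid samples. The statistic $\sum_a w(a)\ln(1+w(a))$ needs $n^{1/3+o(1)}$ hybrid samples for integer weights, and $n^{1/2+o(1)}$ for real weights.

Finally, for $t>1$ the moment-density of an instance equals $\max_a w(a)^{t-1}\cdot W/S_t$. For density $\rho$, the upper bound in \cite{BP25} is $O(L\sqrt n/\eps+\rho L/\eps^2)$ and the stated lower bound is $\Omega(\rho L/\eps)$. We show that the term $\rho L/\eps^2$ is necessary once $n$ is large enough.

\begin{thm}\label{thm:density}
Let $t>1$, $\rho\ge1$ and $n\ge\kappa\rho^{t/(t-1)}$. An $(\eps,\delta)$-estimate of $S_t$ on all instances of moment-density at most $\rho$ requires $\Omega(\rho L/\eps^2)$ samples, even in the hybrid model.
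\end{thm}

\subsection{Techniques}

The upper bound applies the Horvitz--Thompson estimator \cite{HT52} to the \emph{distinct} elements of a sample of Poisson size. Condition \eqref{C1} lets us estimate $W$, and hence the inclusion probabilities. For this step we combine the capture--recapture estimate used in \cite{BMP26} with a split at a weight threshold, as in \cite{BT22}. An averaging argument then shows that \eqref{C2}, which involves only two weights at a time, controls every element of every instance. Elements with a tiny share of $S_g$ can spoil the concentration of the estimate. We discard them using a cutoff determined by the estimate itself.

The lower bound for \eqref{C2} is a reduction from counting the ones in a bit string after random erasures. We change only the erased bits, which moves the answer without changing what the algorithm sees. This change creates a dependence between the string and the erasures, and the mutual information between them is the cost of the argument. It yields the linear and the logarithmic parts of $\Phi$ together. The lower bound for \eqref{C1} uses the standard pair of instances with different support sizes \cite{MPX07,BT22}.

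\subsection{Related Works}

Motwani, Panigrahy and Xu \cite{MPX07} introduced both sampling models for sum estimation. Beretta and T\v{e}tek \cite{BT22} proved the tight bounds $\sqrt n/\eps$ and $n^{1/3}/\eps^{4/3}$, which are the case $t=1$ of Theorem \ref{thm:moments} at constant $\delta$. Bhattacharya, Mondal and Pradhan \cite{BMP26} gave instance-dependent bounds for sums and for moments with $t>1$.

The exponent $1-1/t$ for $t>1$ appears in the work of Aliakbarpour et al.\ \cite{ABGPRY18} on counting stars. It also appears in the work of Caferov et al.\ \cite{CKOS15} on R\'enyi entropy, where normalized probabilities can be queried. Cohen, Geri and Pagh \cite{CGP20} bound the overhead of using a sample drawn for one function of the weights to estimate another, through a ratio of shares similar to the moment-density.

The programme of classifying all sums $\sum_a g(w(a))$ comes from the zero-one laws for data streams of Braverman and Ostrovsky \cite{BO10}; see also \cite{BCWY16}. We are not aware of an earlier classification for weighted sampling.

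\section{Preliminaries}

Sections \ref{sec:upper} and \ref{sec:lower} assume only that $\eps\le\eps_0$, $\delta\le1/3$ and $\kappa\le n$, where $\eps_0\le1/64$ is a small absolute constant. Hence $L\ge1$ and $n\ge\eps^{-2}$. We choose $c$ in \eqref{eq:range} so that these assumptions hold at both accuracies $\eps/30$ and $\eps/\zeta$. Constants in these two sections are absolute.

\begin{fact}\label{fact:phi}
The function $\Phi$ is nondecreasing, and:
\begin{enumerate}
\item[(i)] $\Phi(\eta)\le2\kappa\eta\min\{1,n\eta\}$ for all $\eta$;
\item[(ii)] $\Phi(\eta)\ge\frac12\kappa\eta\min\{1,n\eta\}$ for $\eps/n\le\eta\le1/\kappa$;
\item[(iii)] $\Phi(2\eta)\le4\Phi(\eta)$ and $\Phi(\eta)\ge L/n$ for $\eta\ge\eps/n$.
\end{enumerate}
\end{fact}
These follow from $L\eta/\eps=\kappa\eta\eps$, the concavity of $\ln(1+v)$, the bound $\ln(1+v)\le v$, and the bound $\ln(1+v)\ge v/2$ on $[0,1]$.

We use the usual Chernoff bounds for binomial and Poisson variables, and the following inequality.

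\begin{lem}[Bernstein's inequality \cite{BLM13}]\label{lem:bern}
Let $X_i$ be independent random variables with mean zero, $|X_i|\le b$ and $\sum_i\var[X_i]\le v$. Then, for every $\ell>0$, we have $\Pr[|\sum_iX_i|>\sqrt{2v\ell}+b\ell]\le2e^{-\ell}$.
\end{lem}

\begin{fact}\label{fact:count}
Let $Z$ be a sum of independent $[0,1]$-valued variables, and let $\mu=\EE[Z]$. With probability at least $1-2\delta^5$, the following implication holds: if $\max\{Z,\mu\}\ge40\kappa$, then $|Z-\mu|\le\eps\mu$.
\end{fact}
Indeed, Lemma \ref{lem:bern} with $\ell=5L$ gives $|Z-\mu|\le\sqrt{10\mu L}+5L$. This is at most $\eps\mu$ if $\mu\ge20\kappa$, and it forces $Z<40\kappa$ if $\mu<20\kappa$.

\begin{fact}\label{fact:kl}
If two distributions and an event $F$ satisfy $P(F)\ge1/2$ and $P'(F)\le1.05\,\delta$, then $\KL(P\|P')\ge L/25$.
\end{fact}
With $\delta'=1.05\,\delta$, data processing gives $\KL(P\|P')\ge\frac12\ln\frac1{4\delta'(1-\delta')}$. This exceeds $L/25$ at $\delta=1/3$, and its derivative with respect to $L$ exceeds $1/5$ for all $\delta\le 1/3$.

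We also use the inequality $\KL\le\chi^2$. For Bernoulli laws with means $p$ and $p'$, it bounds the divergence by $(p-p')^2/(p'(1-p'))$.

\section{Estimation of Additive Statistics using Weighted Sampling}\label{sec:upper}

\begin{thm}\label{thm:upper}
If $(m,u)$ is $\eps$-adequate and $m\ge\kappa/2$, then $O(m)$ proportional and $O(u)$ uniform samples suffice for a $(30\eps,\delta)$-estimate of $S_g$.
\end{thm}

When $u\le n$, condition \eqref{C1} already gives $m\ge\kappa/2$. So this theorem implies Theorem \ref{thm:main}(a).

If $u<L/2$, then $(2m,0)$ is also adequate. For \eqref{C1} this holds because $u\le\kappa$, and for \eqref{C2} it holds because every nonzero value of $\Phi$ is at least $L/n$. We therefore assume that $u=0$ or $u\ge L/2$. For a set $Q\subseteq A$ we write $w(Q)=\sum_{a\in Q}w(a)$.

\begin{algorithm}[H]
\caption{Estimation of $S_g$ (each step uses fresh samples)}\label{alg}
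\begin{algorithmic}[1]
\State Let $s=\lceil1280m\rceil$, and let $\theta$ be the lower median of the weights of $s$ proportional samples.
\State Let $Q$ be the set of elements seen in $s$ proportional samples.
\State Draw $s$ proportional samples. Let $Z_1$ count those in $Q$, and $Z_2$ those of weight at most $\theta$.
\State Draw $\lceil u\rceil$ uniform samples. Let $Z_3$ be the sum of $w(a)/\theta$ over those of weight at most $\theta$.
\State If $Z_1\ge40\kappa$, set $\wt W=\dfrac{s\,w(Q)}{Z_1}$. Otherwise set $\wt W=\dfrac{n\theta Z_3}{\lceil u\rceil}\cdot\dfrac s{Z_2}$.
\State Draw $\mathrm{Poi}(40m)$ proportional and $\mathrm{Poi}(40u)$ uniform samples. Let $B$ be the set of elements seen.
\State For $a\in B$, set $\wt\pi_a=1-\exp(-40m\,w(a)/\wt W-40u/n)$.
\State Let $H(\gamma)$ be the sum of $g(w(a))/\wt\pi_a$ over all $a\in B$ with $g(w(a))\ge4\eps\gamma/n$.
\State \textbf{return} $\sup\{\gamma\ge0:H(\gamma)\ge\gamma\}$.
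\end{algorithmic}
\end{algorithm}

The algorithm stops and returns $0$ if $\wt W$ is zero or undefined, or if a Poisson sample size in Step 6 exceeds twice its mean. We analyse Step 6 without this cap and account for the cap at the end. If $S_g=0$ the output is always $0$, so assume $S_g>0$.

\begin{claim}\label{claim:sum}
With probability at least $1-9\delta^5$, we have $1-3\eps\le W/\wt W\le1+3\eps$.
\end{claim}
\begin{proof}
Note that $s\ge640\kappa\ge640L$. Let $A_\le$ and $A_\ge$ be the sets of elements of weight at most $\theta$ and at least $\theta$.

Consider the fixed set of elements $a$ for which $w(\{b:w(b)\le w(a)\})<W/4$. Its weight is less than $W/4$. If $w(A_\le)<W/4$, then at least half of the samples of Step 1 fell in this set, which has probability at most $e^{-s/8}\le\delta^5$. The same argument applies to $A_\ge$. So assume that both sets have weight at least $W/4$. Then $K=W/\theta$ satisfies $K\le4n$.

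During Step 2, as long as $w(Q)<W/8$, each sample is a new element of $A_\ge$ with probability at least $1/8$. Hence, except with probability $e^{-s/64}\le\delta^5$, either $w(Q)\ge W/8$ or $Q$ contains at least $s/16$ elements of $A_\ge$. Conditioned on such $\theta$ and $Q$,
\[
\EE[Z_1]=s\,w(Q)/W\ge\min\{s/8,\ s^2/(16K)\}.
\]
Assume also that the implication of Fact \ref{fact:count} holds for $Z_1,Z_2,Z_3$. If $Z_1\ge40\kappa$, then $W/\wt W=Z_1/\EE[Z_1]$ is within $\eps$ of $1$.

If $Z_1<40\kappa$, then $\EE[Z_1]<80\kappa\le s/8$. Using \eqref{C1},
\[
4n\ge K>\frac{s^2}{1280\kappa}\ge\frac{1280\,n\kappa}{u+\kappa}.
\]
This forces $u\ge\kappa$, and then $K>640n\kappa/u$. Consequently
\[
\EE[Z_3]=\frac{\lceil u\rceil\, w(A_\le)}{n\theta}\ge\frac{uK}{4n}\ge160\kappa,
\qquad
\EE[Z_2]=\frac{s\,w(A_\le)}{W}\ge160\kappa .
\]
Both variables are thus within a factor $1\pm\eps$ of their means. It follows that $W/\wt W\in[\frac{1-\eps}{1+\eps},\frac{1+\eps}{1-\eps}]$.
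\end{proof}

Let $\eta_a=g(w(a))/S_g$ and $\lambda_a=40m\,w(a)/W+40u/n$. The numbers of times the elements are drawn in Step 6 are independent Poisson variables with means $\lambda_a$. So the indicators $I_a$ of the events $a\in B$ are independent, with means $\pi_a=1-e^{-\lambda_a}$. The next claim passes from triples to arbitrary instances.

\begin{claim}\label{claim:two}
If $\eta_a\ge2\eps/n$, then $\lambda_a\ge5\Phi(\eta_a)$.
\end{claim}
\begin{proof}
The elements of weight at least $W/(2n)$ have total weight at least $W/2$, and they contribute at most $S_g$ to the statistic. So one of them has a weight $y$ with $g(y)/y\le2S_g/W$. Put $k=\lceil W/(2y)\rceil$. Since $W/(2n)\le y\le W$, we have $k\le n$ and $W/2\le ky\le W$. In particular $k\,g(y)\le2S_g$. Condition \eqref{C2} for the triple $(w(a),y,k)$, together with Fact \ref{fact:phi}(iii), gives
\[
\frac{\lambda_a}{20}\ge m\,\frac{w(a)}{ky}+\frac un\ge\Phi(\eta_a/2)\ge\frac{\Phi(\eta_a)}4. \qedhere
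\]
\end{proof}

\begin{claim}\label{claim:ht}
Let $T$ be a fixed set of elements, each with $\eta_a\ge2\eps/n$. With probability at least $1-4\delta^5$,
\[
\Bigl|\sum_{a\in T}\eta_a\,(I_a/\pi_a-1)\Bigr|\le16\eps .
\]
\end{claim}
\begin{proof}
Write $X_a=\eta_a(I_a/\pi_a-1)$ and $r_a=1/(e^{\lambda_a}-1)$. Then $X_a$ takes the values $-\eta_a$ and $\eta_ar_a$, has mean zero, and has variance $\eta_a^2r_a$. By Claim \ref{claim:two},
\[
r_a\le\frac1{\kappa\eta_a\min\{1,n\eta_a\}}.
\]

First consider the elements of $T$ with $\eta_a\le\eps/L$. We have $\eta_ar_a\le1/(\kappa\eps)=\eps/L$, so $|X_a|\le\eps/L$. Also $\var[X_a]\le\max\{\eta_a,1/n\}/\kappa$, and these bounds sum to at most $2/\kappa$. By Lemma \ref{lem:bern} with $\ell=5L$, the sum of these $X_a$ has absolute value at most $(\sqrt{20}+5)\eps\le10\eps$, except with probability $2\delta^5$.

There are at most $L/\eps$ other elements in $T$. Each satisfies $\kappa\eta_a>1/\eps$, and hence $n\eta_a>1$. For them, Claim \ref{claim:two} gives
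\[
r_a\le\eps,\qquad e^{-\lambda_a}\le\eps\, e^{-5L\min\{1,\eta_a/\eps\}} .
\]
The sum of their $X_a$ is therefore at most $\eps$. To bound it from below, we bound the total share of those that are missed. At most $1/\eps$ of them have $\eta_a>\eps$, and all of these lie in $B$ except with probability $\delta^5$. Let $M$ be the sum of $\eta_a(1-I_a)$ over the elements of $T$ with $\eps/L<\eta_a\le\eps$. Taking the product over the same elements,
\[
\EE\bigl[e^{LM/\eps}\bigr]\le\prod_a\bigl(1+e^{-\lambda_a}e^{L\eta_a/\eps}\bigr)\le(1+\eps)^{L/\eps}\le e^L .
\]
By Markov's inequality, $M\le6\eps$ except with probability $\delta^5$. Adding the bounds for the two groups proves the claim.
\end{proof}

\paragraph{Correctness and sample complexity bounds}
Assume the conclusion of Claim \ref{claim:sum}. The function $1-e^{-\lambda}$ is increasing, concave and zero at $0$, so $1-3\eps\le\wt\pi_a/\pi_a\le1+3\eps$ for all $a\in B$.

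Let $\gamma_\pm=(1\pm30\eps)S_g$. Both values lie in $[S_g/2,3S_g/2]$. For $\gamma\in\{\gamma_-,\gamma_+\}$, the set $T=\{a:g(w(a))\ge4\eps\gamma/n\}$ does not depend on the samples. Its elements have $\eta_a\ge2\eps/n$, and the elements outside it contribute at most $6\eps S_g$. On the event of Claim \ref{claim:ht} for this set,
\[
\gamma_-<\frac{1-22\eps}{1+3\eps}\,S_g\le H(\gamma)\le\frac{1+16\eps}{1-3\eps}\,S_g<\gamma_+ .
\]
Thus $H(\gamma_-)>\gamma_-$ and $H(\gamma_+)<\gamma_+$. Since $H$ is nonincreasing, the output lies in $[\gamma_-,\gamma_+]$.

Each nonzero Poisson mean $\mu$ in Step 6 is at least $20L$, so its cap is exceeded with probability at most $e^{-\mu/3}\le\delta^5$. The total failure probability is at most $(9+8+2)\delta^5\le\delta$. The algorithm draws at most $3s+80m=O(m)$ proportional samples and $\lceil u\rceil+80u=O(u)$ uniform samples. This proves Theorem \ref{thm:upper}.

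\section{Lower Bound for Additive Statistics using Weighted Sampling}\label{sec:lower}

\begin{thm}\label{thm:lower}
There is an absolute constant $0<\zeta<1$ with the following property. Suppose that $m$ proportional and $u$ uniform samples suffice for a $(\zeta\eps,\delta)$-estimate of $S_g$.
\begin{enumerate}
\item[(a)] If $u\le n/24$, then $m=\Omega(\kappa)$ and $m^2(u+\kappa)=\Omega(n\kappa^2)$.
\item[(b)] With no restriction on $u$, every triple satisfies $(m+L)\frac{x}{ky}+\frac un=\Omega\bigl(\Phi\bigl(\frac{g(x)}{k\,g(y)}\bigr)\bigr)$.
\end{enumerate}
\end{thm}

Part (a) gives $L=O(m)$, so the two parts together imply Theorem \ref{thm:main}(b). We may hand the algorithm all its samples in advance, so adaptivity plays no role.

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Fix $y\in D$ with $g(y)>0$, and set
\[
k=\Bigl\lfloor\frac{n\kappa}{6400(u+\kappa)}\Bigr\rfloor,\qquad d=\lceil3\eps k\rceil,\qquad k'=k+d .
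\]
Since $u+\kappa\le2n$ and $\eps_0$ is small, we have $k=\Omega(\kappa)$ and $k\ge1/\eps$. Hence $d\le4\eps k$ and $k'\le n/4$. Both conclusions follow once we show $m^2=\Omega(\kappa k)$. This is immediate if $m>k/4$, so assume $m\le k/4$.

For $h\in\{k,k'\}$, give weight $y$ to a uniformly random set of $h$ elements and weight $0$ to the others. Reveal the $m$ proportional samples and then the $u$ uniform samples, and halt as soon as more than $k/2$ distinct positive elements have been seen. Let $P_h$ be the law of this transcript.

Let $F$ be the event that there is no halt and the algorithm outputs at most $(1+\eps)k\,g(y)$. Since $(1-\eps)k'>(1+\eps)k$, we have $P_{k'}(F)\le\delta$. Under $P_k$, a halt requires more than $k/4$ positive uniform samples, while their expected number is at most $k/24$. Hence $P_k(F)\ge2/3-1/6=1/2$, and Fact \ref{fact:kl} gives $\KL(P_k\|P_{k'})\ge L/25$.

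We now bound this divergence from above by the chain rule. Suppose that $i\le m+u\le n/2$ distinct elements have been seen, of which $j\le k/2$ are positive. The other positive elements form a uniformly random subset of the unseen ones.
\begin{itemize}
\item The law of a proportional sample depends on $h$ only through the probability $j/h$ of repeating a seen element. Here $j\le m$, so the step contributes at most $2jd^2/(k^2k')\le32\eps^2m/k$.
\item The law of a uniform sample depends on $h$ only through the probability $(h-j)/(n-i)\le1/2$ that an unseen element is positive. The step contributes at most $2d^2/((n-i)(k'-j))\le128\eps^2k/n$.
\end{itemize}
Summing over all steps gives $m^2/k+uk/n\ge\kappa/3200$. By the choice of $k$ we have $uk/n\le\kappa/6400$. Therefore $m^2\ge\kappa k/6400$.
\end{proof}

Part (b) rests on the following lemma, in which $|z|$ is the number of ones in a string $z$.

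\begin{lem}[Counting with erasures]\label{lem:erasure}
Let $d\ge1$ and $N\ge32d$ be integers, and let $\lambda>0$. An estimator sees $z\in\{0,1\}^N$ after each bit has been erased independently with probability $e^{-\lambda}$. Suppose that, for every $z$, its output differs from $|z|$ by less than $d$ with probability at least $1-1.05\,\delta$. Then, for an absolute constant $0<c_1\le1$,
\[
\lambda\ge c_1\Bigl(\ln\Bigl(1+\frac{NL}{d^2}\Bigr)+\frac Ld\Bigr).
\]
\end{lem}
\begin{proof}
Run the estimator on the zero string and on a string with $2d$ ones, using the same erasures and coins. If those $2d$ positions are all erased, the two outputs agree and one of them is wrong. Thus $e^{-2d\lambda}\le2.1\,\delta$, which gives $\lambda=\Omega(L/d)$.

It remains to obtain the logarithmic term. Put $r=e^{-\lambda}$. If $rN<16d$, then $\lambda>\ln(N/(16d))=\Omega(\ln(1+N/d))$, because $N\ge32d$. This suffices, since $\ln(1+NL/d^2)\le\ln(1+N/d)+L/d$.

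Now assume $rN\ge16d$. Draw $z$ uniformly, and independently draw the vector $E$ of erasure indicators. Form $z'$ from $z$ by changing each \emph{erased} zero to a one, independently with probability $16d/(rN)$. The number of changes is binomial with mean $8d$. It is at least $2d$ with probability at least $1-e^{-9/4}>0.89$.

Under the erasures $E$, the strings $z$ and $z'$ look the same. The output is correct for $z$ with probability at least $0.65$, so it is wrong for $z'$ with probability at least $1/2$. On the other hand, if $z'$ and $E$ were drawn independently from their marginal laws, the output would be wrong for $z'$ with probability at most $1.05\,\delta$. By Fact \ref{fact:kl}, the divergence of the joint law of $(z',E)$ from the product of its marginals is at least $L/25$.

This divergence is $N$ times the divergence for one coordinate. For two binary variables, the $\chi^2$-divergence of the joint law from the product law equals their squared correlation. Here
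\[
\mathrm{Cov}(z'_1,E_1)=(1-r)\frac{8d}N,\qquad \var[E_1]=r(1-r),\qquad \var[z'_1]\ge\frac3{16},
\]
where the last bound holds because $\EE[z'_1]=\frac12+\frac{8d}N\in[\frac12,\frac34]$. Therefore
\[
\frac L{25}\le342\,\frac{d^2}N\cdot\frac{1-r}r=342\,\frac{d^2}{N}\,(e^\lambda-1).
\]
By concavity of the logarithm, $\lambda=\Omega(\ln(1+NL/d^2))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Take $\zeta=c_1/400$, and take $\eps_0$ small enough that $\zeta n\ge1$. Fix a triple and let $\eta=\min\{1,g(x)/(k\,g(y))\}$. We may assume $\eta\ge\eps/n$, since otherwise $\Phi(\eta)=0$. In particular $g(x)>0$. Set
\[
k_0=\lceil k/2\rceil,\qquad N=\min\bigl\{\lfloor n/2\rfloor,\ \lceil1/\eta+1/\eps\rceil\bigr\},\qquad d=\lfloor\zeta\eps(1/\eta+N)\rfloor+1 .
\]
From $N\le1/\eta+2/\eps$ and $\eps/\eta\le n$ we get
\begin{equation}\label{eq:d}
d\le2+2\zeta\eps/\eta\le4\zeta n .
\end{equation}
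Hence $32d\le\min\{n/3,\ 1/\eta+1/\eps\}\le N$.

\emph{The instances.} For $z\in\{0,1\}^N$, take $k_0$ elements of weight $y$, take $N$ elements of weights $xz_1,\dots,xz_N$, and give all remaining elements weight $0$. This is possible because $k_0+N\le n$. We have
\[
S_g=k_0\,g(y)+|z|\,g(x)\le(1/\eta+N)\,g(x).
\]
So an estimate of $S_g$ with relative error $\zeta\eps$ determines $|z|$ with error less than $d$.

\emph{The simulation.} Let
\[
\tau=\frac{40(m+L)}{k_0y},\qquad \sigma=\frac{40(u+L)}n,\qquad \lambda=\tau x+\sigma .
\]
Suppose that each element $a$ independently puts $\mathrm{Poi}(\tau w(a))$ copies of $(a,w(a))$ in one list and $\mathrm{Poi}(\sigma)$ copies in a second list. After shuffling, the lists are sequences of independent proportional and uniform samples. Their lengths are Poisson, with means at least $40(m+L)$ and $40(u+L)$. The lengths are at least $m$ and $u$, except with probability $2\delta^5\le0.05\,\delta$.

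For the element encoding $z_i$, both counts are zero with probability at least $e^{-\lambda}$, whatever the value of $z_i$. The law of its pair of counts is therefore a mixture of the point mass at $(0,0)$, with coefficient $e^{-\lambda}$, and a second law that depends on $z_i$. We use the point mass when bit $i$ is erased and the second law when it is visible. All other weights are known, so this generates both lists from the erased string. Running the algorithm on them gives an estimator to which Lemma \ref{lem:erasure} applies.

\emph{The calculation.} By \eqref{eq:d}, $L/d\ge\frac14L\min\{1,\eta/\eps\}$. For the logarithmic term there are two cases.
\begin{itemize}
\item If $\eta\le\eps$, then $d\le4\eps/\eta$ and $N\ge\frac13\min\{n,1/\eta\}$. So $NL/d^2\ge\frac1{48}\kappa\eta\min\{1,n\eta\}$.
\item If $\eta>\eps$, then $d\le4$ and $N\ge1/\eps$. So $NL/d^2\ge\sqrt\kappa/16$, while $\ln(1+\kappa\eta)\le2\ln(1+\sqrt\kappa)$.
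\end{itemize}
In both cases the lemma gives $\lambda\ge c_1\Phi(\eta)/48$. Together with \eqref{eq:d}, it also gives $\lambda\ge c_1L/(4\zeta n)=100L/n$. Therefore
\[
80(m+L)\frac x{ky}+40\,\frac un\ \ge\ \lambda-\frac{40L}n\ \ge\ \frac\lambda2\ \ge\ \frac{c_1}{96}\,\Phi(\eta). \qedhere
\]
\end{proof}

\paragraph{Sensitivity to the accuracy}
Let $D=\{0,x,1\}$ with $0<x\le1/n$, and let $g(1)=1$ and $g(x)=\eps/n$. The pair $(O(\sqrt{n\kappa}),0)$ is $2\eps$-adequate, whereas an $\eps$-adequate pair $(m,0)$ must have $m\ge L/(nx)$. Letting $x\to0$ shows that a constant-factor change in the accuracy can change $\qp$ by an arbitrary factor.

\section{Estimation using Hybrid Sampling}

\begin{proof}[Proof of Theorem \ref{thm:hybrid}]
Let $\Lambda(\eps)$ be the expression in the theorem. Triples whose argument of $\Phi$ is at most $1/n$ contribute at most $n\Phi(1/n)\le2\kappa\le2n^{1/3}\kappa^{2/3}$. On larger arguments, changing $\eps$ by a constant factor changes $\Phi$ by at most a constant factor. So $\Lambda(\eps/30)$, $\Lambda(\eps)$ and $\Lambda(\eps/\zeta)$ have the same order.

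The pair $m=u=\Lambda(\eps/30)$ satisfies the hypotheses of Theorem \ref{thm:upper} at accuracy $\eps/30$. This proves the upper bound.

For the lower bound, apply Theorem \ref{thm:lower} at accuracy $\eps/\zeta$ with $m=u=\qh$. If $\qh\le n/24$, part (a) gives $\qh=\Omega(\kappa)$ and then $\qh^3=\Omega(n\kappa^2)$. If $\qh>n/24$, both bounds hold because $\kappa\le n$. In particular $L=O(\qh)$, so part (b) shows that $\qh$ is at least a constant times the supremum.
\end{proof}

Now let $g(x)=x^t$ on $[0,\infty)$. A triple with $g(x)/(k\,g(y))=\eta$ has $x/(ky)=\eta^{1/t}k^{1/t-1}$. The least value of this quantity over $k$ is
\begin{equation}\label{eq:p}
p_t(\eta)=\begin{cases}\eta^{1/t}&\text{if }t\le1,\\ \eta^{1/t}\,n^{1/t-1}&\text{if }t\ge1.\end{cases}
\end{equation}
So \eqref{C2} is equivalent to $m\,p_t(\eta)+u/n\ge\Phi(\eta)$ for all $0<\eta\le1$.

\begin{proof}[Proof of Theorem \ref{thm:moments}]
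By Theorem \ref{thm:hybrid}, the hybrid column requires the value of $\sup_\eta\Phi(\eta)/(p_t(\eta)+1/n)$. By Theorem \ref{thm:main} with $u=0$, the proportional column requires the value of $\sqrt{n\kappa}+\sup_\eta\Phi(\eta)/p_t(\eta)$. The rescaling of $\eps$ in that theorem changes the expressions obtained below only by factors depending on $t$.

\emph{Case $t\ge1$.} We have $\ln(1+v)\le tv^{1/t}$ and $\min\{1,v\}\le v^{1/t}$. So both suprema are $O(n^{1-1/t}(\kappa^{1/t}+L\eps^{-1/t}))$. At $\eta=1/\kappa$ we have $\Phi\ge\ln2$, and at $\eta=\eps$ we have $\Phi\ge L$. Both points satisfy $p_t(\eta)\ge1/n$, so they give matching lower bounds on both suprema.

\emph{Case $t<1$, hybrid sampling.} For $\eta\le n^{-t}$, the ratio is at most $n\Phi(n^{-t})$ by monotonicity. On $[1/n,1]$ the function $\Phi(\eta)/\eta$ is nonincreasing, and hence so is $\Phi(\eta)/\eta^{1/t}$. The same upper bound therefore holds for $\eta\ge n^{-t}$. At $\eta=n^{-t}$ the ratio equals $n\Phi(n^{-t})/2$. The last sentence of the theorem follows from Fact \ref{fact:phi}.

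\emph{Case $t<1$, proportional sampling.} Only $\eta\ge\eps/n$ matters. There, Fact \ref{fact:phi}(i) bounds the ratio by $2\kappa\eta^{1-1/t}\min\{1,n\eta\}$. If $t\ge1/2$, this bound is largest at $\eta=1/n$, where it equals $2\kappa n^{1/t-1}$. If $t\le1/2$, it is largest at $\eta=\eps/n$, where it equals $2L\eps^{-1/t}n^{1/t-1}$. By Fact \ref{fact:phi}(ii), the bound is attained within a factor $4$ at both points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
Let $C$ be the constant in Theorem \ref{thm:main}; we may assume $c\le\min\{1/24,1/(4C)\}$. For the upper bound, put $u'=u/C$ and note that
\[
m\eta^{1/t}+u'/n\ge\eta\,m^t(u'/n)^{1-t}.
\]
By Fact \ref{fact:phi}(i), the pair $(m,u')$ is $(\eps/30)$-adequate once $m^t(u'/n)^{1-t}\ge1800\kappa$ and $m^2u'\ge n(900\kappa)^2$. Both hold for an $m$ of the stated order, and Theorem \ref{thm:main}(a) applies.

Conversely, if $m$ and $u$ samples suffice, then $(Cm,Cu)$ is $(\eps/\zeta)$-adequate. At this accuracy, $\kappa$ is replaced by $\kappa'=\zeta^2\kappa$. Since $u\ge\kappa$, condition \eqref{C1} gives $m=\Omega(\kappa\sqrt{n/u})$. Next take $\eta=4Cu/(n\kappa')$, which lies in $[1/n,1/\kappa']$. Condition \eqref{C2} and Fact \ref{fact:phi}(ii) give $Cm\eta^{1/t}+Cu/n\ge2Cu/n$. Hence $m\ge(u/n)\eta^{-1/t}=\Omega(\kappa^{1/t}(n/u)^{1/t-1})$.
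\end{proof}

\section{Characterization of Sublinear Sample Complexity}\label{sec:law}

Let $D$ be closed under multiplication by positive integers. We first establish the properties of the indices.

\begin{claim}\label{claim:indices}
If $g$ is doubling, then $\alpha$ and $\beta$ exist and $0\le\alpha\le\beta<\infty$. Moreover, $R(j)\ge j^\beta$ and $R(1/j)\ge j^{-\alpha}$ for every integer $j\ge1$.
\end{claim}
\begin{proof}
If $g(y)=0$ for some $y>0$, then repeated use of $R(2)<\infty$ shows that $g$ vanishes on $D\cap[0,2^iy]$ for every $i$. This is excluded, so $g$ is positive on positive weights.

For positive integers $i,j$ we have
\[
R(ij)\le R(i)R(j),\qquad R(1/(ij))\le R(1/i)R(1/j).
\]
To see this, insert the intermediate weight $jy\in D$ in the first case and $ix\in D$ in the second. The function $R$ is nondecreasing, so it is finite everywhere. Comparing $y$ with $jy$ gives $R(j)R(1/j)\ge1$.

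Fekete's lemma gives both limits along powers of $2$, and monotonicity extends them to all $j$. The bounds $R(1/j)\le R(1)$, $R(j)R(1/j)\ge1$ and $R(2^i)\le R(2)^i$ give $0\le\alpha\le\beta<\infty$. For $j\ge2$, the last two assertions follow by letting $i\to\infty$ in $R(j^i)\le R(j)^i$ and $R(j^{-i})\le R(1/j)^i$. For $j=1$ they say that $R(1)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Constants may now depend on $g,\eps,\delta$. At each of the accuracies in Theorems \ref{thm:main} and \ref{thm:hybrid}, the function $\Phi$ vanishes below a cutoff that has order $1/n$ and is smaller than $1/(2n)$. Above the cutoff, $\Phi(\eta)=\Theta(\min\{1,\eta\})$. For a triple, write $p=x/(ky)$ and $\eta=\min\{1,g(x)/(k\,g(y))\}$.

\emph{Lower bounds.} We always have $\qp\ge\qh$, $\qh=\Omega(n^{1/3})$ and $\qp=\Omega(\sqrt n)$. If $g$ is not doubling, choose $x\le2y$ with $g(x)/g(y)\ge n$, and take $k=n$. Then $\eta=1$ and $p\le2/n$, so $\qh=\Omega(n)$. If $g$ is doubling, Claim \ref{claim:indices} supplies the following triples.
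\begin{itemize}
\item If $\beta>1$, choose $x\le\lceil n^{1/\beta}\rceil y$ with $g(x)/g(y)\ge n/2$, and take $k=n$. Theorem \ref{thm:hybrid} gives $\qh=\Omega(n^{1-1/\beta})$.
\item If $0\le\alpha<1$, choose $x\le y/n$ with $g(x)/g(y)\ge n^{-\alpha}/2$, and take $k=1$. Theorem \ref{thm:hybrid} gives $\qh=\Omega(n^{1-\alpha})$. This is $\Omega(n)$ when $\alpha=0$.
\item If $0<\alpha<1$, choose $x\le y/\lfloor n^{1/\alpha}\rfloor$ with $g(x)/g(y)\ge1/(2n)$, and take $k=1$. Theorem \ref{thm:main}(b) with $u=0$ gives $\qp=\Omega(n^{1/\alpha-1})$.
\end{itemize}

\emph{Upper bounds.} Let $g$ be doubling with $\alpha>0$. Fix $0<\xi<\alpha$, on which the constants may also depend, and put $t_1=\min\{1,\alpha-\xi\}$ and $t_2=\max\{1,\beta+\xi\}$. The definition of the indices and the monotonicity of $R$ give $R(s)=O(\max\{s^{t_1},s^{t_2}\})$ for all $s>0$. As in \eqref{eq:p}, every triple therefore satisfies
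\[
p=\Omega\bigl(\min\{\eta^{1/t_1},\ \eta^{1/t_2}n^{1/t_2-1}\}\bigr).
\]
For $\eta$ between the cutoff and $1$, this gives
\[
\frac\eta p=O\bigl(n^{1/t_1-1}+n^{1-1/t_2}\bigr),\qquad
\frac\eta{p+1/n}=O\bigl(n^{1-t_1}+n^{1-1/t_2}\bigr).
\]
The second bound uses $\eta^{1/t_1}+1/n\ge\eta\, n^{t_1-1}$. We now apply Theorem \ref{thm:main}(a) with $u=0$, and Theorem \ref{thm:hybrid}. Since $\xi$ is arbitrarily small, the stated exponents follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:density}]
Let $x=\rho^{1/(t-1)}\ge1$, and restrict the weights to $\{0,1,x\}$. Every such instance has $W\le S_t$, so its moment-density is at most $x^{t-1}=\rho$. For the triple $(x,1,n)$, the argument of $\Phi$ is $x^t/n$, which lies in $[1/n,1/\kappa]$. Theorem \ref{thm:hybrid} for this set of weights, together with Fact \ref{fact:phi}(ii), gives
\[
\qh=\Omega\Bigl(\frac{\kappa x^t/n}{x/n+1/n}\Bigr)=\Omega(\kappa\rho). \qedhere
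\]
\end{proof}

\section{Conclusion}

In the range \eqref{eq:range}, the cost of estimating a nonnegative additive statistic with $g(0)=0$ has two sources: the unknown total weight, and elements of one weight hidden among elements of another. This determines the complexity of every positive moment under hybrid sampling and explains the threshold $t=1/2$ for proportional sampling. We have not treated functions with $g(0)>0$, or the superlinear range where $\kappa$ is much larger than $n$. It would be interesting to know whether instances with two positive weights remain the hardest in those cases.

\end{document}
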